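# On the Hardness of Capacitated Facility Location with Unsplittable Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study metric facility location with hard capacities when every client has its own demand and must be served by a single facility. An algorithm may exceed the capacities by a factor of $1+\epsilon$, and is compared with the best solution that respects them. We show that, unless NP $\subseteq$ BPP, for every sufficiently small constant $\epsilon$ the approximation ratio of any polynomial time algorithm is at least $\epsilon^{-1}2^{-O(\sqrt{\log(1/\epsilon)})}=\epsilon^{-1+o(1)}$. This holds with uniform capacities and no opening costs. Thus a trade-off between cost and blowup, which can be avoided when demands are splittable, is forced on every efficient algorithm when they are not.

## 1 Introduction

In capacitated facility location we open facilities in a metric space and assign clients to them. We pay for the open facilities and for the distance traveled by each unit of demand, and each facility can serve only a limited amount.

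Abrams, Meyerson, Munagala and Plotkin [1] give a trade-off between cost and capacity blowup for the natural linear program. At blowup $1+\epsilon$, their Theorem 2.7 bounds the loss in cost by $O(1/\epsilon)$. They work with unit demands, and refer to the rounding scheme of [20] for general demands that cannot be split. That scheme may add a whole client to each facility. When every demand fits in every facility, it therefore gives blowup $2+\epsilon$. We ask how good a trade-off is possible for unsplittable demands when the blowup has to stay close to 1.

**Our Results:** We assume that NP $\not\subseteq$ BPP and that $\epsilon$ is a sufficiently small constant.

1. With unsplittable demands and blowup $1+\epsilon$, no polynomial time algorithm approximates the cost within $\epsilon^{-1}2^{-C\sqrt{\log(1/\epsilon)}}$, where $C$ is an absolute constant (Theorem 3.4). The exponent of the running time may depend arbitrarily on $\epsilon$.

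2. The bound holds when all capacities are equal, all facilities are free, and no facility serves more than four clients. It carries over to the problem with both upper and lower bounds considered in [1], however far the lower bounds are relaxed.

So, for unsplittable demands, no efficient method can improve on the rate $1/\epsilon$ by more than a factor of $\epsilon^{-o(1)}$. We do not prove a matching upper bound.

**Previous Results:** For splittable demands, a constant factor can be achieved with no blowup, by local search [19] or by a stronger linear program [3]. For unsplittable demands, feasibility without blowup is NP-hard. With uniform capacities, Shmoys, Tardos and Aardal [21] obtain a constant factor with constant blowup, and Bateni and Hajiaghayi [5] obtain a factor of $O(\log n)$ with blowup $1+\epsilon$.

Behsaz, Salavatipour and Svitkina [7] obtain constant factors with blowups $3/2$ and $4/3$, again for uniform capacities. They raise the question of a factor $O(1)$, or $f(\epsilon)$, with blowup $1+\epsilon$. Under our assumption, a factor independent of $\epsilon$ is impossible, and $f$ must be almost linear in $1/\epsilon$ or larger. The best published hardness we know of for fixed $\epsilon$ is the factor 1.463 inherited from the uncapacitated problem [14].

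**Our Techniques:** Place a surplus of $x_i$ units of good $i$ at each corner $x$ of the cube $\{\pm1\}^T$. The surpluses cancel across the edges, at cost $O(T)$ per corner. Now suppose the corners are laid out on a forest, with one coordinate changing along each edge. A forest can be cut into pieces of radius $T/8$, and inside a piece the signs mostly agree. The cost rises to $\Omega(T^2)$ per corner.

We make it hard to tell these two situations apart. We sample a sparse graph from a 2-to-1 game. If the game has small value, then every set with boundedly many labels per vertex induces almost a forest. We also have to tie the $T$ signs at a point together, using only about $T$ different demand values. For this we run $T$ threads through each point, and pack their output into one unit per coordinate before shipping it.

Several ingredients are borrowed. Metrics on vertex-label pairs were used for metric labeling in [9]. Sampling constraints to obtain large girth or small degree appears in [11, 18], and splitting a 2-to-1 constraint into two bijections is standard (see [8]). The contrast between cubes and trees is classical [2], and cutting at a random depth follows [17]. Our demand values combine the "actual" and "dummy" items of Garey and Johnson [13] with Behrend's construction [6].

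**Related Problems:** For capacitated $k$-median with unit demands, Dai and Li [10] give a factor of $O(\epsilon^{-6})$ with blowup $1+\epsilon$. Our facilities are free, so our lower bound applies to the unsplittable version of that problem as well.

## 2 Shipping with Reactions

In this section we prove hardness for an intermediate problem. The next section turns it into facility location. We fix $T=2^k$ with $k\ge4$, and treat everything that depends only on $T$ as a constant. Logarithms are in base 2.

### 2.1 Problem Formulation

There is a finite set of *goods*. A *reaction* sits at a point of a metric space. It may be fired at most once, and it then consumes and produces prescribed units of goods. Some reactions are *forced*.

A *plan* fires a set of reactions that includes the forced ones. For each good, it gives a bijection from the units produced to the units consumed. Its *length* is the total distance traveled by the units. No order of firing is required.

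We use the following goods.

- The *light* goods are $W$, $X_{i,l}$ ($0\le i\le T$, $0\le l\le k$) and $R_i$ ($1\le i<T$).
- The *heavy* goods are $Y_{i,l}$ ($0\le i\le T$, $0\le l<k$) and $N_i$ ($1\le i\le T$).

We write $R_0$ for $X_{0,0}$ and $R_T$ for $W$.

There are two sorts of points. A *hub* holds one forced reaction $W\to X_{0,k}$. A *site* has a sign vector $x\in\{\pm1\}^T$ and holds $T$ copies of each reaction below. For $0\le i\le T$ and $0\le l<k$, it has the four *packing* reactions
$$X_{i,l}+X_{i,l}\;\rightleftarrows\;Y_{i,l}\;\rightleftarrows\;X_{i,l+1}+W .$$
For $1\le i\le T$, it has the two reactions of *step* $i$:
$$\begin{array}{lll}
R_{i-1}+W\to N_i, & N_i\to R_i+X_{i,0} & \text{if } x_i=+1,\\
R_{i-1}+X_{i,0}\to N_i, & N_i\to R_i+W & \text{if } x_i=-1.
\end{array}$$
Every reaction at a site exchanges two light units for one heavy unit, or the reverse. No reaction consumes and produces the same good.

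### 2.2 Building the Metric

A *2-to-1 game* is a bipartite multigraph $(A,B,E)$ with a two-to-one map $\phi_e:[2q]\to[q]$ for each constraint $e=(a,b)\in E$. A labeling $\ell$ satisfies $e$ if $\phi_e(\ell(a))=\ell(b)$. The *value* of the game is the largest fraction of constraints that one labeling satisfies. We use the 2-to-1 games theorem with imperfect completeness.

**Theorem 2.1** ([15, 12, 4, 16]). *For every $\delta>0$ there is a $q$ for which it is NP-hard to distinguish 2-to-1 games of value at least $1-\delta$ from those of value at most $\delta$.*

Let $\chi_e:[2q]\to\{0,1\}$ distinguish the two preimages of each label. For $\beta\in\{0,1\}$, the map
$$\psi_{e,\beta}(s)=(\phi_e(s),\ \beta\oplus\chi_e(s))$$
is a bijection from $[2q]$ to $[q]\times\{0,1\}$. We identify both sets with one alphabet $\Sigma$.

The order in which we choose constants matters. First set
$$\lambda=(60T^2)^2,\quad \Delta=5\lambda^2T^2,\quad L=T^3\Delta^{2T^2+1},\quad p=\frac1{2L^2\lambda T},\quad \tau=\frac p{2L^2}.$$
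Next choose $\delta\le 1/(30T^2)$ so small that
$$(L^2\delta)^\tau\le 2^{-(2\lambda T+\Delta L+2)}. \tag{1}$$
Theorem 2.1 now gives $q$. Finally choose an integer $g\ge L$ with $(6qg/L)^{L/g}\le2$, and set $\mu=g^2(2\lambda T)^g$.

Given a game, we remove its isolated vertices and repeat each constraint $\mu$ times. This preserves the value and makes every degree at least $\mu$. We then run Algorithm 1.

**Algorithm 1** Constructing the instance

1. Let $V=\{\pm1\}^T\times E$ and $n=|V|$. The vertex $(x,e)$ lies in *layer* $x$. Call $x$ even if it has an even number of negative entries. The vertex $(x,e)$ is a *copy* of the $A$-end of $e$ if $x$ is even, and of the $B$-end otherwise.
2. Draw $m=\lambda Tn$ independent *samples*. For each, choose uniformly an edge $\{x,x'\}$ of the cube with $x$ even, a constraint $e=(a,b)$, a bit $\beta$, a copy $u$ of $a$ in layer $x$, and a copy $v$ of $b$ in layer $x'$. The sample is an edge joining $u$ and $v$. Its *lifts* are the pairs $\{(u,s),(v,\psi_{e,\beta}(s))\}$ for $s\in\Sigma$.
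3. Simultaneously delete all samples that meet a vertex of degree more than $\Delta$ or lie on a cycle of length at most $g$. Two parallel edges count as a cycle. Call the remaining graph $G$, and let $\tilde G$ be the graph on $V\times\Sigma$ formed by the lifts of its edges.
4. The sites are the vertices of $\tilde G$, and its edges have length 1. For each $v\in V$, add a hub joined to every site $(v,s)$ by an edge of length $T$. These sites and their hub take the layer of $v$ as their sign vector.
5. Let $d$ be the minimum of $T^2$ and the shortest path distance.

We write $x(u)$ for the sign vector of a point $u$. An edge of length 1 changes one sign, and a hub edge changes none. So $x(u)$ and $x(u')$ differ in at most $d(u,u')$ coordinates.

Given its cube edge, each end of a sample is uniform in its layer. Hence the number of samples at a given vertex in a given cube direction is binomial with mean $2\lambda$.

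### 2.3 Analysis

We first show that a game of large value has a short plan.

**Lemma 2.2.** *The expected number of samples deleted in Step 3 is at most $2n$.*

*Proof.* The degree of a vertex is binomial with mean $2\lambda T$. So
$$\mathbb E[\deg\cdot 1_{\deg>\Delta}]\le \mathbb E[\deg^2]/\Delta\le1,$$
and the degree rule deletes at most $n$ samples in expectation.

Let $y(u,v)$ be the expected number of samples joining $u$ and $v$. Then $\sum_v y(u,v)=2\lambda T$. If $u$ and $v$ are copies of $a$ and $b$ in adjacent layers, and $t$ constraints join $a$ and $b$, then
$$y(u,v)=\frac{2\lambda t}{\deg(a)\deg(b)}\le\frac{2\lambda}\mu .$$
The expected number of cycles of length $j$ is therefore at most $n(2\lambda T)^{j}/\mu$. Cycles of length at most $g$ contain at most $g^2n(2\lambda T)^g/\mu=n$ samples in expectation. □

**Lemma 2.3.** *A plan always exists. If the game has value at least $1-\delta$, then with probability at least $9/10$ there is a plan of length at most $4Tn$.*

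*Proof.* Choose one site over each $v\in V$. For each $i\ge1$, pair the $n/2$ chosen sites having $x_i=+1$ with the $n/2$ having $x_i=-1$. At each chosen site do the following.

- Unpack the hub's unit of $X_{0,k}$ into $T$ units of $R_0$. Run each through steps $1,\dots,T$, ending with $T$ units of $R_T=W$.
- If $x_i=+1$, pack the $T$ units of $X_{i,0}$ produced in step $i$ into one unit of $X_{i,k}$.
- If $x_i=-1$, unpack one unit of $X_{i,k}$ into the $T$ units of $X_{i,0}$ needed in step $i$.

Packing releases $T-1$ units of $W$, and unpacking uses $T-1$. So the first unpacking and the final units of $R_T$ leave one spare unit of $W$, which goes to the hub. A positive coordinate has a spare $X_{i,k}$ and lacks one $W$. A negative coordinate has a spare $W$ and lacks one $X_{i,k}$. Paired sites exchange these units. This is a plan, and its length is at most $2Tn$ plus twice the total distance between paired sites.

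Now let $\ell$ satisfy a $1-\delta$ fraction of the constraints. Choose the label $\ell(a)$ over the copies of $a\in A$, and $(\ell(b),0)$ over the copies of $b\in B$. Call a sample *aligned* if $\beta=\chi_e(\ell(a))$. An aligned sample whose constraint is satisfied has a lift joining two chosen sites. The number of aligned samples at a vertex in a given direction is binomial with mean $\lambda$, and their expected total is $\lambda Tn/2$.

For every vertex and direction, discard the aligned samples in excess of $\lambda$. Also discard those with a violated constraint and those deleted in Step 3. In expectation we discard at most
$$Tn\sqrt\lambda+\delta\lambda Tn/2+2n\le\frac{\lambda n}{20T}$$
samples. In each direction, the rest form a bipartite graph of maximum degree at most $\lambda$. By König's edge coloring theorem, this graph has a matching containing at least a $1/\lambda$ fraction of its edges.

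Complete these $T$ matchings arbitrarily to pairings. The expected number of added pairs is at most $n/(20T)$, so with probability at least $9/10$ there are at most $n/(2T)$ of them. Matched pairs have distance 1 and added pairs have distance at most $T^2$. The length is then at most $2Tn+Tn+Tn$. □

We turn to games of small value. Call a set $S\subseteq V\times\Sigma$ *thin* if it has at most $L$ sites over each vertex of $V$.

**Lemma 2.4.** *Suppose the game has value at most $\delta$, and fix a thin set $S$. A random sample has a lift inside $S$ with probability at most $L^2\delta$.*

*Proof.* Condition on the cube edge $\{x,x'\}$, and label the game at random. Each $a\in A$ picks a uniform copy in layer $x$ and then a uniform label of $S$ over that copy, or any label if there is none. Each $b\in B$ does the same in layer $x'$ and keeps the first component of the label.

Consider a constraint $e$. If a sample for $e$ between the two picked copies has a lift inside $S$, for either value of $\beta$, then $e$ is satisfied with probability at least $1/L^2$. The expected fraction of satisfied constraints is at most $\delta$, which gives the bound. □

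There are too many thin sets for a union bound, because $q$ depends on $\delta$. However, the number of thin sets with large components can be bounded independently of $q$. We use one part of the samples to describe such a set and the other part to test it.

**Lemma 2.5.** *Suppose the game has value at most $\delta$. With probability at least $1-2^{-n}$, for every thin set $S$, the induced graph $\tilde G[S]$ can be made a forest by deleting at most $n/L$ edges.*

*Proof.* Identify the samples with their indices in $[m]$. For $Z\subseteq[m]$, take the graph of the samples outside $Z$, and delete the edges at vertices whose degree in this graph exceeds $\Delta$. Let $\tilde G_Z$ consist of the lifts of the remaining samples. It depends only on the samples outside $Z$, and has maximum degree at most $\Delta$. It contains every edge of $\tilde G$ that is a lift of a sample outside $Z$.

Let $\mathcal F_Z$ be the family of thin sets $S$ such that every component of $\tilde G_Z[S]$ has at least $g$ vertices. Such a set has at most $Ln/g$ components. The number of ways to choose one root in each is at most
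$$\sum_{j\le Ln/g}\binom{2qn}{j}\le(6qg/L)^{Ln/g}\le2^n .$$
A breadth-first search from the roots recovers $S$, given one bit for each neighbor examined. So $|\mathcal F_Z|\le2^{n+\Delta Ln}$.

Condition on the samples outside $Z$, and fix $S\in\mathcal F_Z$. By Lemma 2.4, the probability that at least $\tau n$ samples in $Z$ have a lift inside $S$ is at most $2^m(L^2\delta)^{\tau n}$. Summing over $Z$ and $S$ gives at most $4^m2^{n+\Delta Ln}(L^2\delta)^{\tau n}$, which is at most $2^{-n}$ by (1). We may therefore assume:

$(*)$ For every $Z$ and every $S\in\mathcal F_Z$, fewer than $\tau n$ samples in $Z$ have a lift inside $S$.

Now let $S$ be any thin set, and let $H=\tilde G[S]$. Write $H_Z$ for $H$ with the lifts of $Z$ removed. Call an edge $e$ of $G$ *deep* for $Z$ if it has a lift in $H$ both of whose ends lie in components of $H_{Z\cup\{e\}}$ with at least $g$ vertices. The union of the components of $H_Z$ with at least $g$ vertices belongs to $\mathcal F_Z$. By $(*)$, fewer than $\tau n$ members of $Z$ are deep.

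Put each sample in $Z$ independently with probability $p$. Whether $e$ is deep does not depend on whether $e\in Z$. So the expected number of deep edges is at most $\tau n/p$. Each sample has at most $L$ lifts in $H$. Hence, for some $Z$, deleting the lifts of $Z$ and of all deep edges removes at most
$$L(pm+\tau n/p)=n/L$$
edges from $H$.

Suppose a cycle remains. Distinct edges at a site are lifts of distinct edges of $G$, so the cycle projects to a closed walk in $G$ that never backtracks. Since $G$ has no cycle of length at most $g$, our cycle has more than $g$ edges, and any $g$ consecutive ones are lifts of distinct samples.

Take an edge of the cycle, and let it be a lift of $e$. The $g-1$ edges before it form a path in $H_{Z\cup\{e\}}$, and so do the $g-1$ edges after it. Thus $e$ is deep and its lifts were deleted, a contradiction. □

**Lemma 2.6.** *If the conclusion of Lemma 2.5 holds, then every plan has length more than $T^2n/100$.*

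*Proof.* Suppose a plan has length $\Lambda\le T^2n/100$.

*Threads.* Following the units of $N_1,R_1,N_2,\dots,R_{T-1},N_T$ partitions the fired step reactions into *threads*. A thread has two reactions of each step, in order. Let $u_\theta$ be the site of the first reaction of thread $\theta$, and let $\mathrm{len}(\theta)$ be the distance the thread travels. Then $\sum_\theta\mathrm{len}(\theta)\le\Lambda$.

For $i\ge1$, a thread produces at most one unit of $X_{i,0}$ and consumes at most one. Let $\sigma_i(\theta)\in\{-1,0,1\}$ be its net production. If the sign $x_i$ is constant along the thread, then $\sigma_i(\theta)=x_i(u_\theta)$. So this equation fails for at most $\mathrm{len}(\theta)$ values of $i$.

*Routes.* Regard a unit of $X_{i,l}$ as holding $2^l$ *grains* of color $i$, and a unit of $Y_{i,l}$ as holding $2^{l+1}$. Packing reactions conserve grains. At each fired packing reaction, fix a bijection from the incoming grains to the outgoing ones.

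The grains now follow *routes*, together with closed cycles that we ignore. A route of color 0 leads from a hub to the first reaction of a thread. A route of color $i\ge1$ leads from a thread producing $X_{i,0}$ to a thread consuming it. A unit holds at most $T$ grains, so the routes have total length at most $T\Lambda$.

Each hub starts $T$ routes of color 0, and each thread ends exactly one. So there are $Tn$ threads, and $T$ of them belong to each hub. Call $\theta$ *anchored* if $u_\theta$ is at distance less than $T^2$ from its hub. At most $\Lambda/T\le Tn/100$ threads are not anchored.

From now on we consider only routes of color at least 1. The *span* of a route from $\theta$ to $\theta'$ is $d(u_\theta,u_{\theta'})$. It is at most the length of the route plus $\mathrm{len}(\theta)+\mathrm{len}(\theta')$. Each thread starts at most $T$ routes and ends at most $T$. So the spans sum to at most
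$$3T\Lambda\le0.03\,T^3n. \tag{2}$$

*A thin set.* Call a route *good* if its span is less than $T$ and it starts at an anchored thread. At most $(0.03+0.01)T^2n$ routes are not good. For each good route, fix a shortest path from $u_\theta$ to $u_{\theta'}$. This path is too short to use a hub, so it lies in $\tilde G$ and has at most $T$ vertices. Let $S$ be the set of all sites on these paths.

Suppose one of the paths visits a site over $v$. Then the hub of its starting thread belongs to a vertex within distance $T^2+T\le 2T^2$ of $v$ in $G$. There are at most $\Delta^{2T^2+1}$ such hubs, and each accounts for at most $T^2$ paths. It follows that $S$ is thin and that each edge lies on at most $L$ paths.

Delete at most $n/L$ edges to make $\tilde G[S]$ a forest. This breaks at most $n\le0.01\,T^2n$ paths.

*Cutting the forest.* Root each tree, and choose a uniform residue modulo $T/8$. Cut the edge above every non-root vertex whose depth has that residue. Each edge is cut with probability $8/T$. By (2), some residue breaks at most $0.24\,T^2n$ further paths, and we fix such a residue.

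Let $r_\theta$ be the top vertex of the piece containing $u_\theta$, and let $r_\theta=u_\theta$ if $u_\theta\notin S$. Then $d(u_\theta,r_\theta)\le T/8$. All but at most $0.29\,T^2n$ routes join threads $\theta,\theta'$ with $r_\theta=r_{\theta'}$.

*Counting.* Consider
$$\Phi=\sum_\theta\sum_{i=1}^T\sigma_i(\theta)\,x_i(r_\theta).$$
This is the sum, over all routes, of $x_i(r_\theta)-x_i(r_{\theta'})$, where the route has color $i$ and leads from $\theta$ to $\theta'$. So $\Phi\le0.58\,T^2n$.

On the other hand, $\sigma_i(\theta)x_i(r_\theta)=1$ for all but at most $\mathrm{len}(\theta)+T/8$ values of $i$, and the other terms are at least $-1$. So
$$\Phi\ge\sum_\theta\left(T-2\,\mathrm{len}(\theta)-\frac T4\right)\ge\frac34T^2n-2\Lambda\ge0.73\,T^2n,$$
a contradiction. □

Lemmas 2.3, 2.5 and 2.6 together give the following.

**Theorem 2.7.** *For fixed $T$, Algorithm 1 runs in randomized polynomial time and produces an instance that has a plan. If the game has value at least $1-\delta$, then with probability at least $9/10$ some plan has length at most $4Tn$. If the game has value at most $\delta$, then with probability at least $9/10$ every plan has length more than $T^2n/100$.*

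## 3 Incorporating Capacities

An instance of unsplittable capacitated facility location has facilities $f$ with capacities $U_f$ and opening costs, and clients $j$ with demands $w_j$. Several of them may share a point of the metric. Each client is assigned to one open facility, and assigning $j$ to $f$ costs $w_jd(f,j)$. All our opening costs are zero.

An *$(\alpha,1+\epsilon)$-approximation* takes a feasible instance and returns an assignment with loads at most $(1+\epsilon)U_f$. Its cost must be at most $\alpha$ times that of the best assignment with loads at most $U_f$.

We will represent the reactions using integer demands and capacities of size $T^{1+o(1)}$.

### 3.1 Construction

Let $D=\lceil\sqrt{k+1}\rceil$ and $b=2^D$, so that $T+2\le b^D\le T\,2^{O(\sqrt k)}$. For $0\le i\le T+1$, let $z(i)$ be the vector of the $D$ digits of $i$ in base $b$, and let
$$h(i)=\big(z(i),\ \|z(i)\|_2^2\big).$$
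For $i\le T$, the increment $h(i+1)-h(i)$ is determined by the position and value of the lowest digit of $i$ that differs from $b-1$. So it takes at most $Db$ values.

Every good other than $W$ has an *index* $i$ and a *name*, which is $X_{\cdot,l}$, $Y_{\cdot,l}$, $R$ or $N$. The symbols $R_0$ and $R_T$ remain abbreviations for $X_{0,0}$ and $W$. The *kind* of a good other than $W$ is its name together with the increment at its index. The good $W$ has a kind of its own. Number the kinds $1,\dots,K$, where $K\le1+(2k+3)Db$, and let $\kappa(P)$ be the number of the kind of $P$.

Let $\omega(P)$ be 1 for a light good and 2 for a heavy good. Each good $P$ has two client types, $P^0$ and $P^1$. If $P$ has index $i$, we give $P^\beta$ the vector
$$\big(\beta\,\omega(P),\ \kappa(P),\ \kappa(P)^2,\ \kappa(P)^3,\ h(i)\big).$$
For $W$ we use the zero vector in place of $h(i)$.

Read these vectors as integers in mixed radix, where each base is one more than three times the largest entry in its position. Sums of three vectors then have no carries. Let $M$ be four times the product of the bases, so that
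$$M\le(3b)^D(KDb)^{O(1)}=T\,2^{O(\sqrt k)}.$$
The demand $w(P^\beta)$ is $M$ plus the integer of its vector. All demands lie in $[M,5M/4)$, and different types have different demands.

**Algorithm 2** Replacing reactions by facilities

1. For each reaction, place at its point a client of type $P^0$ for each unit of $P$ it consumes, and a client of type $P^1$ for each unit of $P$ it produces. These are its *own* clients.
2. For each reaction at a site, place there one facility whose capacity is the total demand of the reaction's three own clients.
3. At each hub, place two facilities, with capacities $w(W^1)$ and $w(X_{0,k}^0)$.

The own clients of a hub have types $W^0$ and $X_{0,k}^1$. Both goods are light, so the capacity at a hub equals the demand there. Hence the total capacity equals the total demand, and an assignment that respects the capacities fills every facility exactly.

### 3.2 Analysis

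We show that a facility at a site can be filled in just two ways, which correspond to firing and not firing its reaction.

**Lemma 3.1.** *Consider a reaction at a site, with light goods $P,Q$ (possibly equal) and heavy good $F$. The multisets of client types that fill its facility exactly are $\{P^1,Q^1,F^0\}$ and $\{P^0,Q^0,F^1\}$.*

*Proof.* The two multisets have the same total demand, and one of them consists of the own clients. So both fill the facility.

Conversely, the capacity lies in $[3M,15M/4)$, so an exact filling has three clients. There are no carries, so their vectors have the same sum as those of the own clients. The first three power sums determine a multiset of three numbers. We can therefore match the goods of the three clients to $P,Q,F$ so that matched goods have the same kind. In particular, $W$ is matched only to $W$.

Let $i$ be the index of $F$. Each of $P,Q,F$ other than $W$ has index $i$ or $i-1$. Let $t$ be the number of these goods, counted with multiplicity. For a client of index $j$, put $j^*=j$ if its partner has index $i$, and $j^*=j+1$ if its partner has index $i-1$. In the second case, equality of kinds gives $h(j^*)-h(j)=h(i)-h(i-1)$.

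The equality of the vector sums thus becomes $\sum h(j^*)=t\,h(i)$. It follows that
$$\sum\|z(j^*)-z(i)\|^2=t\|z(i)\|^2-2t\|z(i)\|^2+t\|z(i)\|^2=0 .$$
So every $j^*$ equals $i$, and the goods of the clients are exactly $P,Q,F$. The first coordinate gives $\beta_P+\beta_Q+2\beta_F=2$ for their superscripts. The only solutions are $(1,1,0)$ and $(0,0,1)$. □

**Lemma 3.2.** *A plan of length $\Lambda$ gives a feasible assignment of cost at most $5M\Lambda/2$. A feasible assignment of cost $\Gamma$ gives a plan of length at most $\Gamma/M$.*

*Proof.* Given a plan, let each unfired reaction keep its own clients. For each unit of a good $P$, the producer sends an own client $P^1$ to the consumer, and the consumer sends an own client $P^0$ back. A fired reaction thus receives its own types with all superscripts flipped. These fill its facility, or its two facilities at a hub. Each unit moves two clients, each of demand less than $5M/4$.

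Given a feasible assignment, fire a reaction if it receives its own types with all superscripts flipped. By Lemma 3.1, every other reaction at a site receives its own types unchanged. A facility at a hub holds exactly one client, whose type is determined by the capacity. So every hub is fired.

Fix a good $P$. For each client of type $P^1$, draw an arc from the reaction that owns it to the reaction that receives it. At each reaction, the out-degree minus the in-degree is the net production of $P$, which is zero if the reaction is not fired. The arcs therefore split into cycles and paths from producers to consumers. Ship one unit from the start to the end of each path. The triangle inequality and the bound $w_j\ge M$ give the claimed length. □

**Lemma 3.3.** *All capacities can be made equal to $U=8M$ without changing the optimum. In the resulting instance the demands are integers between $U/8$ and $U$, and every feasible assignment fills every facility exactly, with at most four clients.*

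*Proof.* Raise each capacity $U_f$ to $U$, and add at $f$ a *large* client of demand $U-U_f$. This demand exceeds $U/2$, since $U_f<4M$. A feasible assignment of the old instance extends at no cost.

In a feasible assignment of the new instance, each facility holds exactly one large client. Suppose the large client of $f$ is at $f'$. The other clients at $f'$ have total demand at most $U_f$, so there are at most three of them. Moving them to $f$ adds at most $U_f\,d(f,f')$ to the cost, while dropping the large client saves $(U-U_f)\,d(f,f')$. Doing this for all $f$ gives a feasible assignment of the old instance of no greater cost.

The total demand still equals the total capacity, so all facilities are full. □

### 3.3 Cost Versus Blowup

**Theorem 3.4.** *There are absolute constants $C$ and $\epsilon_0>0$ with the following property. Unless NP $\subseteq$ BPP, for every fixed $0<\epsilon<\epsilon_0$ there is no polynomial time*
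$$\Big(\epsilon^{-1}2^{-C\sqrt{\log(1/\epsilon)}},\ 1+\epsilon\Big)\text{-approximation}$$
*for unsplittable metric capacitated facility location. This holds with zero opening costs, a uniform integer capacity $U<1/\epsilon$, and integer demands between $U/8$ and $U$.*

*Proof.* We have $U\le2^{k+O(\sqrt k)}$. So we can choose $k=\log(1/\epsilon)-O(\sqrt{\log(1/\epsilon)})$ such that $U<1/\epsilon$. For a suitable $C$, the ratio in the statement is at most $T/1000$. Loads are integers and $(1+\epsilon)U<U+1$. Hence an assignment with blowup $1+\epsilon$ respects the capacities.

Given a 2-to-1 game, apply Algorithm 1, Algorithm 2 and Lemma 3.3, and run the approximation algorithm on the result. The instance is always feasible. By Theorem 2.7 and Lemma 3.2, each of the following holds with probability at least $9/10$.

- If the value is at least $1-\delta$, the optimum is at most $10MTn$. The algorithm then returns a solution of cost at most $MT^2n/100$.
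- If the value is at most $\delta$, every solution costs more than $MT^2n/100$.

This decides the problem of Theorem 2.1 in randomized polynomial time. □

The theorem extends directly to two variants. Giving every facility the lower bound $U$ does not change the optimum, because all facilities are full. So the same hardness holds with both upper and lower bounds, even for an algorithm that ignores the lower bounds. Also, the demands are within a factor of 8 of each other. So the theorem holds, with a larger $C$, when each client pays its distance regardless of its demand.

## 4 Conclusions

For unsplittable demands and small constant $\epsilon$, blowup $1+\epsilon$ costs a factor of at least $\epsilon^{-1+o(1)}$, unless NP $\subseteq$ BPP. The natural next question is whether a factor of $O(1/\epsilon)$ can be achieved, which would extend the trade-off of [1] to this setting and make it essentially tight. It would also be good to obtain the same bound from P $\neq$ NP alone. The obstacle is Lemma 2.5, for which we know only a random construction.
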